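# Sharp Sample Bounds for Data-Driven Temporal Logic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent disturbance samples are needed to synthesize a feedback policy that meets a bounded linear temporal logic specification with probability $1-\epsilon$, at confidence $1-\beta$. The setting is that of Sessa, Frick, Wood and Kamgarpour. The dynamics are affine parameter-varying, the propositions are polyhedral, the policy is linear in $d$ parameters, and the cost is convex and fixed before sampling. The specification is encoded by $n_b$ binary variables in each of $P_\delta$ fixed cells of the disturbance space. Their sample bound is linear in $P_\delta n_b$. We show that, for the same mixed-integer program,

$$O\Big(\frac{d\ln(2+R)+\ln(1/\beta)}{\epsilon}\Big),\qquad R=n_b\min\Big\{\frac{P_\delta}{d},\frac1\epsilon\Big\},$$

samples suffice for the specification, and we give a similar bound for the state-input constraints. For $n_b\ge2$, $\epsilon\le1/16$ and $\beta\le1/4$, no synthesis method achieves a smaller order in the worst case. In this range, as $R\to\infty$ and $\epsilon\to0$, the optimal worst-case sample size for the specification is $(1+o(1))(d\ln R+\ln(1/\beta))/\epsilon$.

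## 1 Introduction

Autonomous vehicles and robots carry out composite tasks in surroundings that are often known only through recorded data. Linear temporal logic (LTL) describes such tasks, and mixed-integer encodings [18] turn them into constraints of an optimization problem. When these constraints are imposed on sampled disturbances, every sample costs both data and computation. This paper determines how many samples a given level of reliability requires.

For convex programs in $d$ variables, the scenario approach [6, 7] guarantees a violation probability of at most $\epsilon$, with confidence $1-\beta$, from $O((d+\ln(1/\beta))/\epsilon)$ samples. Binary variables are usually handled by a union bound over their configurations [11, 16]. Sessa, Frick, Wood and Kamgarpour [17] apply this to disturbance feedback policies with $d$ parameters. They divide the disturbance space into $P_\delta$ cells, and encode the specification in each cell with $n_b$ binary and $n_c$ continuous auxiliary variables. Their main theorem [17, Theorem 4.6] asks for

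$$
\begin{aligned}
K_\varphi&\ge\frac{e}{e-1}\frac1{\epsilon_\varphi}\Big(\ln\frac{2^{P_\delta n_b}}{\beta_\varphi}+d+P_\delta n_c-1\Big),\\
K_s&\ge\frac{e}{e-1}\frac1{\epsilon_s}\Big(\ln\frac{2^{P_\delta n_b}}{\beta_s}+d-1\Big)
\end{aligned}\tag{1}
$$

samples for the specification and for the state-input constraints, respectively. Too few cells can make a plan conservative, notably under multimodal disturbances [1], yet (1) grows linearly with the number of cells and with the number of obstacles. The program without a partition is not covered, and its number of support constraints is unbounded [17, Proposition 4.4].

Several other guarantees exist for non-convex scenario programs. For Boolean combinations of $n_b$ affine inequalities, Vapnik–Chervonenkis (VC) theory gives a sample size of order $(d\ln(n_b/\epsilon)+\ln(1/\beta))/\epsilon$ [2]; see [15] for integer recourse. This bound does not benefit from a partition. The certificates of [8, 13], sharpened in [5], depend on the size of a subsample that reproduces the solution. Without a bound on that size they do not yield an a-priori sample size. For purely additive uncertainty, [12] gives a-priori sample sizes that are linear in the number of constraint rows. To our knowledge, the best order previously available for the program of [17] is the smaller of the union bound and the VC bound.

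We work in the setting of [17], with a convex cost that is fixed before sampling. Let $R=n_b\min\{P_\delta/d,1/\epsilon_\varphi\}$. The paper makes three contributions.

i) For the unchanged program, we show that $K_\varphi=O((d\ln(2+R)+\ln(1/\beta_\varphi))/\epsilon_\varphi)$ suffices, with a similar bound for $K_s$ (Theorem 4.4). The dependence on $P_\delta n_b$ becomes logarithmic, $n_c$ disappears, and no factor $\ln(1/\epsilon_\varphi)$ arises for a fixed finite partition. The gain over the better of the two earlier bounds is unbounded. For example, take $P_\delta=1$, $n_b=\lceil d\ln d\rceil$ and fixed $\epsilon_\varphi,\beta_\varphi$. Both earlier bounds are then of order at least $d\ln d$, while ours is of order $d\ln\ln d$.

ii) The guarantee holds for all binary configurations simultaneously, so the mixed-integer program need not be solved to global optimality. It also covers the program without a partition. In that case the order of the upper bound on $K_\varphi$ is known from VC theory, and the improvement lies in the leading constant.

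iii) We prove worst-case lower bounds for every synthesis procedure (Theorem 4.8 and Corollary 4.9). Suppose that $n_b\ge2$, $\epsilon_\varphi\le1/16$ and $\beta_\varphi=\beta_s\le1/4$. If $\epsilon_s\ge\epsilon_\varphi$, the upper and lower bounds match up to absolute constants, and their ratio tends to one as $R\to\infty$ and $\epsilon_\varphi\to0$. If $\epsilon_s<\epsilon_\varphi$, they match up to absolute constants provided $d\ge2$ and $n_b\ge3$.

The proofs use several known ideas. Helly's theorem bounds the number of relevant constraints as in [6]. The subsampling step follows Clarkson and Shor [9] and the analysis of stable compression schemes in [4, 14], and the constant $e/(e-1)$ appears in [3]. The additional step here is to identify a solution by at most $d$ *binary variables*, each standing for all samples in its cell. The lower bounds develop the missing-point construction used for proper learners in [4], together with the classical argument of [10].

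**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_i$ for the $i$-th entry of a vector $x$. The symbols $\bigcirc$ and $\square$ mean *next* and *always*. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. As is customary in scenario optimization, all events considered are assumed to be measurable.

## 2 Problem formulation

Following [17], the system is

$$x_{k+1}=A(w_k)x_k+B(w_k)u_k+c(w_k),\qquad k=0,\dots,N-1,$$

where $x_0$ is given and $A,B,c$ are known, possibly nonlinear, functions. The disturbance sequence $\mathbf w=(w_0,\dots,w_N)$ takes values in a set $\mathbf W$ and has law $\mathbb P$. Neither is known, but independent samples of $\mathbf w$ are available.

### 2.1 Specifications under uncertainty

The task is a bounded LTL formula $\varphi$. Each atomic proposition is a finite system of inequalities that are affine in the state, with coefficients that may depend arbitrarily on the disturbance. After unrolling over the horizon, the truth value of $\varphi$ is a fixed Boolean function of the truth values of $n_b$ scalar inequalities. We let $\mathcal B\subseteq\{0,1\}^{n_b}$ be the set of truth assignments that satisfy $\varphi$.

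### 2.2 Policy synthesis problem

Policies have the form $\mathbf u(\mathbf w)=\mathbf H\kappa(\mathbf w)$, where $\kappa$ is a fixed function and $\mathbf H$ ranges over a polyhedron $\mathcal H$. These are chosen so that $u_k$ depends only on $w_0,\dots,w_k$. There are $d\ge1$ free parameters, and we identify $\mathcal H$ with a convex subset of $\mathbb R^d$.

The aim is to minimize a convex cost $J:\mathbb R^d\to\mathbb R$ while satisfying $\varphi$ and keeping the states and inputs in polytopes $\mathcal X$ and $\mathcal U$. All problem data are fixed before the constraint samples are drawn. In particular, a sample-average cost must be formed from separate data.

## 3 Reformulation as a family of convex programs

### 3.1 Encoding of the constraints

For fixed $\mathbf w$, the trajectory is affine in $\mathbf H$. The $\ell$-th scalar inequality therefore reads $a_\ell(\mathbf H,\mathbf w)\le0$, with $a_\ell$ affine in $\mathbf H$. The encoding in [17, Proposition 3.1] attaches a binary variable $[\delta]_\ell$ to it. The value $1$ enforces $a_\ell\le0$. The value $0$ enforces $a_\ell>0$, or $a_\ell\ge\mu$ if a tolerance $\mu>0$ is used. The Big-M constants add fixed bounds on $a_\ell$.

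In every case, the choice $[\delta]_\ell=\sigma$ confines $\mathbf H$ to a convex set, which we call $C_\ell^\sigma(\mathbf w)$. The continuous auxiliary variables serve only to express $\delta\in\mathcal B$, so we eliminate them. The state-input constraints confine $\mathbf H$ to a further convex set $S(\mathbf w)$. The two constraints at $\mathbf w$ are thus

$$
(\varphi):\ \ \mathbf H\in\bigcup_{\delta\in\mathcal B}\ \bigcap_{\ell\in[n_b]}C_\ell^{[\delta]_\ell}(\mathbf w),
\qquad\qquad
(s):\ \ \mathbf H\in S(\mathbf w).\tag{2}
$$

Our upper bounds use only the convexity of the sets $C_\ell^\sigma(\mathbf w)$ and $S(\mathbf w)$.

### 3.2 Branches of the scenario program

Fix a partition of the disturbance space into $P_\delta$ cells, and let $D(\mathbf w)$ be the cell that contains $\mathbf w$. Draw $K=K_\varphi+K_s$ independent samples $\mathbf w^{(k)}$. Their indices are split in advance into sets $\mathcal K_\varphi$ and $\mathcal K_s$ of sizes $K_\varphi\ge1$ and $K_s\ge0$. The scenario program of [17] is

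$$
\begin{aligned}
\min_{\mathbf H\in\mathcal H,\ \delta_D\in\mathcal B}\quad&J(\mathbf H)\\
\text{s.t.}\quad&\mathbf H\in C_\ell^{[\delta_{D(\mathbf w^{(k)})}]_\ell}(\mathbf w^{(k)}),&&k\in\mathcal K_\varphi,\ \ell\in[n_b],\\
&\mathbf H\in S(\mathbf w^{(k)}),&&k\in\mathcal K_s,
\end{aligned}\tag{3}
$$

with one vector $\delta_D$ for each cell $D$. Its *robust counterpart* imposes both kinds of constraints for all $\mathbf w\in\mathbf W$.

We allow $P_\delta=\infty$. If the cells are single points, every disturbance has its own binary vector. Then (3) is the program without a partition, called $\mathbf{SP}$ in [17].

Write $\mathbf H'\prec\mathbf H$ if $(J(\mathbf H'),\mathbf H')$ is lexicographically smaller than $(J(\mathbf H),\mathbf H)$. Let $\operatorname{opt}(F)$ be the $\prec$-least point of $\mathcal H\cap F$, when there is one. Directly from this definition,

$$\mathbf H=\operatorname{opt}(F)\ \text{ and }\ \mathbf H\in F'\subseteq F\quad\Longrightarrow\quad\mathbf H=\operatorname{opt}(F').\tag{4}$$

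**Definition 3.1 (Branch solution, basis).** A *branch* is a choice of all the vectors $\delta_D\in\mathcal B$. Its *constraints* are the $K_\varphi n_b+K_s$ convex sets in (3). If $F$ is their intersection and $\operatorname{opt}(F)$ exists, this point is a *branch solution*. A *basis* for it is a subfamily of the constraints whose intersection $F_0$ satisfies $\operatorname{opt}(F_0)=\operatorname{opt}(F)$.

If (3) has a unique optimizer, as assumed in [17], that optimizer is a branch solution. One also obtains a branch solution by stopping a solver early, fixing its binary variables, and solving the remaining convex program with the tie-break $\prec$.

**Lemma 3.2.** *Every branch solution has a basis of at most $d$ constraints.*

*Proof.* Let $\mathbf H$ be a branch solution and let $\mathcal A=\{\mathbf H'\in\mathcal H:\mathbf H'\prec\mathbf H\}$. A proper convex combination of two points of $\mathcal A$ has cost at most $J(\mathbf H)$. If equality holds, both points have cost $J(\mathbf H)$. They are then lexicographically smaller than $\mathbf H$, and so is their combination. Hence $\mathcal A$ is convex.

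The set $\mathcal A$ and the constraints of the branch form a finite family of convex sets in $\mathbb R^d$ with empty intersection. By Helly's theorem, some subfamily of at most $d+1$ sets has empty intersection. It includes $\mathcal A$, because $\mathbf H$ satisfies all the constraints. Its other members form a basis. ∎

A basis determines the solution of one branch, but it need not exclude cheaper branches. Lemma 3.2 is therefore consistent with [17, Proposition 4.4].

## 4 Generalization guarantees and their optimality

**Definition 4.1 (Violation probability, as in [17]).** For $\nu\in\{\varphi,s\}$, let $V_\nu(\mathbf H)$ be the probability, over $\mathbf w\sim\mathbb P$, that constraint $(\nu)$ in (2) fails.

The proof of (1) controls a larger quantity than $V_\varphi$: the probability that the vector $\delta_D$ stored for the cell of a new disturbance fails. We bound $V_\varphi$ directly, so the stored vectors do not have to be learned.

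### 4.1 Sufficient sample sizes

For integers $n\ge1$ and $\zeta\ge0$, define

$$\Lambda(n,\zeta)=\min\Big\{2^n,\ \sum_{j=0}^{\zeta}2^j\binom nj\Big\}.$$

For $t\in(0,1]$ we have $\Lambda(n,d)\le t^{-d}(1+2t)^n\le t^{-d}e^{2tn}$. The choice $t=d/(d+2n)$ gives

$$\ln\Lambda(n,d)\le d\big(1+\ln(1+2n/d)\big).\tag{5}$$

Let $\hat P$ be the number of cells that contain a sample with index in $\mathcal K_\varphi$. The first lemma builds a short list of candidate policies from any subsample.

**Lemma 4.2.** *Fix integers $m\ge1$ and $\zeta\ge0$. For each $T\subseteq[K]$ there is a set $\mathcal L(T)\subseteq\mathcal H$, depending only on the samples indexed by $T$, with two properties.*

*(a) $|\mathcal L(T)|\le\Lambda(mn_b,\zeta)$.*

*(b) If $\hat P\le m$, then $\mathcal L(T)$ contains every branch solution that has a basis of at most $\zeta$ constraints, all coming from samples indexed by $T$.*

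*Proof.* If the samples indexed by $T\cap\mathcal K_\varphi$ occupy more than $m$ cells, put $\mathcal L(T)=\emptyset$. Otherwise, let $\mathcal G$ be the set of pairs $(D,\ell)$ in which $D$ is one of these occupied cells and $\ell\in[n_b]$. Then $|\mathcal G|\le mn_b$. For $\mathcal G'\subseteq\mathcal G$ and $\pi:\mathcal G'\to\{0,1\}$, put

$$
F_\pi=\bigcap_{k\in T\cap\mathcal K_s}S(\mathbf w^{(k)})\ \cap\ \bigcap_{(D,\ell)\in\mathcal G'}\ \ \bigcap_{k\in T\cap\mathcal K_\varphi:\ \mathbf w^{(k)}\in D}C_\ell^{\pi(D,\ell)}(\mathbf w^{(k)}).
$$

This set depends only on the samples indexed by $T$.

Let $\mathbf H$ be a branch solution with a basis as in (b). Each specification constraint in the basis has a sample index $k$ and an inequality index $\ell$. Let $\mathcal G_0\subseteq\mathcal G$ collect the corresponding pairs $(D(\mathbf w^{(k)}),\ell)$, so that $|\mathcal G_0|\le\zeta$.

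Take any $\mathcal G'$ with $\mathcal G_0\subseteq\mathcal G'\subseteq\mathcal G$, and define $\pi(D,\ell)=[\delta_D]_\ell$ on $\mathcal G'$ from the branch of $\mathbf H$. Then $F_\pi$ is the intersection of a subfamily of the constraints of that branch, and this subfamily includes the basis. By (4), $\operatorname{opt}(F_\pi)=\mathbf H$.

We now form two lists from those points $\operatorname{opt}(F_\pi)$ that exist. The first uses all $\pi$ with $|\mathcal G'|\le\zeta$ and has at most $\sum_{j\le\zeta}2^j\binom{mn_b}{j}$ members. The second uses all $\pi$ with $\mathcal G'=\mathcal G$ and has at most $2^{mn_b}$ members. Both satisfy (b), and we take the shorter one. ∎

**Lemma 4.3.** *Let $\nu\in\{\varphi,s\}$ and $\epsilon,\tau\in(0,1)$, and fix integers $m\ge1$ and $\zeta\ge0$. Let $E$ be the event that $\hat P\le m$ and that some branch solution $\mathbf H$ with a basis of at most $\zeta$ constraints has $V_\nu(\mathbf H)>\epsilon$. Then*

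$$\mathbb P^K[E]\le\Lambda(mn_b,\zeta)\,\tau^{-\zeta}\big(1-(1-\tau)\epsilon\big)^{K_\nu}.\tag{6}$$

*Proof.* For fixed $T\subseteq[K]$, let $E_T$ be the event that some $\mathbf H\in\mathcal L(T)$ has $V_\nu(\mathbf H)>\epsilon$ and yet satisfies constraint $(\nu)$ at every sample indexed by $\mathcal K_\nu\setminus T$. These samples are independent of $\mathcal L(T)$. A union bound over the list gives

$$\mathbb P^K[E_T]\le\Lambda(mn_b,\zeta)\,(1-\epsilon)^{|\mathcal K_\nu\setminus T|}.$$

Now choose $T$ at random, independently of the samples. It contains all indices outside $\mathcal K_\nu$, and it contains each index of $\mathcal K_\nu$ independently with probability $\tau$.

Fix a multisample in $E$, together with a branch solution $\mathbf H$ and a basis that witness $E$. The basis involves at most $\zeta$ samples, so $T$ contains all their indices with probability at least $\tau^\zeta$. In that case $\mathbf H\in\mathcal L(T)$ by Lemma 4.2. Since $\mathbf H$ satisfies $(\nu)$ at all samples indexed by $\mathcal K_\nu$, the multisample then lies in $E_T$. Averaging over the multisample and over $T$ yields

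$$\tau^\zeta\,\mathbb P^K[E]\le\mathbb E_T\,\mathbb P^K[E_T]\le\Lambda(mn_b,\zeta)\big(\tau+(1-\tau)(1-\epsilon)\big)^{K_\nu},$$

which is (6). ∎

We can now state the main theorem. It assumes neither feasibility of (3) nor uniqueness of its optimizer.

**Theorem 4.4.** *Consider (3), with a convex cost and a partition that are fixed before sampling. Let $\epsilon_\varphi,\epsilon_s,\beta_\varphi,\beta_s\in(0,1)$, let $m=\min\{P_\delta,K_\varphi\}$, and put*

$$
R_\varphi=n_b\min\Big\{\frac{P_\delta}d,\frac1{\epsilon_\varphi}\Big\},\qquad
R_s=\frac{mn_b}d,\qquad
y_\nu=2+\ln(1+2R_\nu)+\frac1d\ln\frac1{\beta_\nu}.
$$

*Let $\nu\in\{\varphi,s\}$, and suppose that at least one of the following holds:*

$$K_\nu\ge\frac e{e-1}\frac1{\epsilon_\nu}\Big(\ln\frac{\Lambda(mn_b,d)}{\beta_\nu}+d\Big),\tag{7}$$

$$K_\nu\ge\frac d{\epsilon_\nu}\big(y_\nu+2\ln y_\nu+2\big).\tag{8}$$

*Then, with probability at least $1-\beta_\nu$, every branch solution $\mathbf H$ satisfies $V_\nu(\mathbf H)\le\epsilon_\nu$. In particular, this applies to the optimizer of (3) whenever it is unique.*

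*Proof.* We always have $\hat P\le m$. By Lemma 3.2, the failure probability is therefore bounded by (6) with $\zeta=d$.

For $\tau=1/e$, this bound is at most $\Lambda(mn_b,d)\exp\big(d-(1-1/e)\epsilon_\nu K_\nu\big)$. Under (7), this is at most $\beta_\nu$.

Under (8), put $z=\epsilon_\nu K_\nu/d>2$ and $\tau=1/z$. We have $mn_b/d\le zR_\nu$. This is immediate for $\nu=s$, and for $\nu=\varphi$ it follows from $m/d=\min\{P_\delta/d,\,z/\epsilon_\varphi\}$. By (5), the logarithm of the right-hand side of (6) is at most

$$d\big(1+\ln(1+2zR_\nu)+\ln z-(z-1)\big)\le d\big(2+\ln(1+2R_\nu)+2\ln z-z\big).$$

It remains to show that $z-2\ln z\ge y_\nu$. Let $z_0=y_\nu+2\ln y_\nu+2$. The inequality $y+2\ln y+2\le ey$ holds at $y=2$, and hence for all $y\ge2$ by comparing derivatives. Thus $2\ln z_0\le2+2\ln y_\nu$, which means $z_0-2\ln z_0\ge y_\nu$. The claim follows because $z\ge z_0$ and $z-2\ln z$ is increasing on $[2,\infty)$. ∎

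The same proof applies if $d$, $n_b$ and $P_\delta$ are only upper bounds on the true quantities.

Condition (7) has the form of (1), with $\Lambda(mn_b,d)\le2^{P_\delta n_b}$ in place of the number of binary configurations. For $\nu=\varphi$ and $n_c\ge1$, it is never more demanding than (1). In the remaining cases its bracket exceeds that of (1) by at most one, and (1) can still be used. By (5), the gain is large when $P_\delta n_b$ is much larger than $d$.

**Remark 4.5 (Partitions chosen from the data).** A branch for any partition induces a branch with the same constraints for the partition into single points. Theorem 4.4 with $P_\delta=\infty$ therefore holds simultaneously for all partitions, including those chosen after inspecting the samples.

**Remark 4.6 (Shared samples).** Both constraints can be imposed on the same samples. Replace $C_1^\sigma(\mathbf w)$ by $C_1^\sigma(\mathbf w)\cap S(\mathbf w)$ for $\sigma=0,1$, and take $K_s=0$. The case $\nu=\varphi$ of the theorem then bounds the probability that either constraint fails.

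**Remark 4.7 (A-posteriori form).** Apply (6) with $\tau=1/e$ to all $(m,\zeta)\in[K_\varphi]\times\{0,\dots,d\}$ and take a union bound. With probability at least $1-\beta$, every branch solution with a basis of size $\zeta\le d$ satisfies

$$V_\nu(\mathbf H)\le\frac e{e-1}\frac1{K_\nu}\Big(\ln\frac{(d+1)K_\varphi\,\Lambda(\hat Pn_b,\zeta)}\beta+\zeta\Big).$$

A basis concerns a single convex program, so finding one requires no further mixed-integer solves.

### 4.2 Necessary sample sizes

Call an instance of Sections 2 and 3 *regular* if $\mathcal H$ is compact, the sets $C_\ell^\sigma(\mathbf w)$ are closed, and the robust counterpart of (3) is feasible. For a regular instance, (3) almost surely has a branch solution.

A *procedure* receives $K$ independent samples and all problem data except $\mathbb P$ and $\mathbf W$. It may randomize, and it returns a point of $\mathcal H$. It need not respect the partition or achieve a low cost.

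A procedure is *valid* if, for both $\nu$, its output has $V_\nu>\epsilon_\nu$ with probability at most $\beta_\nu$. This must hold on every regular instance with at most $d$ parameters, at most $n_b$ specification inequalities and at most $P_\delta$ cells. The dimensions of the state, input and disturbance are unrestricted. Let $K^\star$ be the least $K$ for which a valid procedure exists, and write $R=R_\varphi$.

**Theorem 4.8.** *Let $n_b\ge2$ and $\beta_\varphi,\beta_s\le1/4$.*

*(i) If $\eta\in(0,1/8]$, $\epsilon_\varphi\le\eta/2$ and $R\ge48\eta^{-3}$, then*
$$K^\star\ge\frac{(1-\eta)^4}{\epsilon_\varphi}\Big(d\ln\frac{\eta^3R}{48}+\ln\frac1{\beta_\varphi}\Big).$$

*(ii) If $d\ge2$, $n_b\ge3$ and $\epsilon_\varphi,\epsilon_s\le1/16$, then*
$$K^\star\ge\frac d{7\epsilon_s}\ln\frac R{384}.$$

*(iii) If $\nu\in\{\varphi,s\}$ and $\epsilon_\nu\le1/16$, then*
$$K^\star\ge\frac1{72\epsilon_\nu}\Big(d+\ln\frac1{\beta_\nu}\Big).$$

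*Proof.* The three constructions are given in Appendix A. ∎

**Corollary 4.9.** *Let $n_b\ge2$, $\epsilon_\varphi\le1/16$ and $\beta_\varphi=\beta_s=\beta\le1/4$. If $\epsilon_s<\epsilon_\varphi$, assume also that $d\ge2$ and $n_b\ge3$. Then*

$$K^\star=\Theta\Big(\frac{d\ln(2+R)+\ln(1/\beta)}{\min\{\epsilon_\varphi,\epsilon_s\}}\Big).$$

*If $\epsilon_s\ge\epsilon_\varphi$, then as $R\to\infty$ and $\epsilon_\varphi\to0$, uniformly in the other parameters,*

$$K^\star=(1+o(1))\,\frac{d\ln R+\ln(1/\beta)}{\epsilon_\varphi}.$$

*Proof.* Choose $K_\varphi$, and then $K_s$, as the least integers that satisfy (8). Then $K_\nu\le4dy_\nu/\epsilon_\nu$. It follows that $R_s\le4y_\varphi R$ and $y_s\le y_\varphi+\ln(4y_\varphi)\le3y_\varphi$. This gives the upper bound in the first claim.

For the lower bound, Theorem 4.8(iii) supplies the term $\ln(1/\beta)$ and settles the case of bounded $R$. When $R$ exceeds a large absolute constant, the term $d\ln R$ comes from part (i) with $\eta=1/8$ if $\epsilon_s\ge\epsilon_\varphi$, and from part (ii) otherwise.

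For the second claim, Remark 4.6 shows that $K_\varphi$ samples suffice in total. As $R\to\infty$, the right-hand side of (8) is $(1+o(1))(d\ln R+\ln(1/\beta))/\epsilon_\varphi$. Part (i), with $\eta$ fixed but arbitrarily small, gives the matching lower bound. ∎

## 5 Case study

We evaluate the sample bounds for a planar vehicle that avoids ten rectangular obstacles with uncertain poses over $N=10$ steps. The specification is $\square\bigwedge_{i=1}^{10}\neg p_i$, imposed at times $1,\dots,10$, so $n_b=400$. An open-loop plan with two inputs per step has $d=20$. We take $\epsilon_\varphi=0.05$ and $\beta_\varphi=10^{-3}$.

The table lists sufficient values of $K_\varphi$, rounded up to the next hundred. They are evaluations of the formulas, not simulation results. In (1) we set $n_c=0$, which favors that bound. For Theorem 4.4 we use (7) together with (5) when $P_\delta$ is finite, and (8) otherwise.

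| Cells $P_\delta$ | Bound (1) | Theorem 4.4 |
|---|---|---|
| 1 | 9,600 | 3,900 |
| 10 | 88,600 | 5,300 |
| 100 | 878,100 | 6,800 |
| no partition | not applicable | 7,600 |

Under Theorem 4.4, removing the partition altogether takes fewer samples than (1) prescribes for a single cell. As observed in [17], the term $2^{P_\delta n_b}$ in (1) may be replaced by the number of feasible configurations. Counting eight sign patterns outside each rectangle lowers the slope of (1), but the growth in $P_\delta$ remains linear.

The saving comes from having many binary variables per policy parameter. If $P_\delta n_b\le d$, then (7) only removes the term $P_\delta n_c$. In that regime, Theorem 4.8(iii) shows that the remaining order is already optimal.

## 6 Conclusions

For a convex cost fixed before sampling, the scenario program of [17] needs a number of samples that is logarithmic in its number of binary variables. The reason is that a solution can be identified by at most $d$ of these variables. Refining the partition raises the bound on $K_\varphi$ only logarithmically, and bound (8) for $K_\varphi$ stops growing at $P_\delta=d/\epsilon_\varphi$. Under the conditions of Corollary 4.9, no other synthesis method improves the worst-case order. These results concern the amount of data. The effort of solving the mixed-integer program still depends on all of its binary variables.

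## A Proof of Theorem 4.8

Each construction hides a vector $v$ in the disturbance law, while the problem data do not depend on $v$. We write $w_0$ and $w_1$ as real vectors that include a time stamp, so the system matrices can differ between the two steps. We use the tolerance $\mu=1/4$, sufficiently large Big-M constants with non-strict bounds, and any convex cost.

### A.1 Hidden labels

Fix integers $n,q,G\ge1$ and $\theta\in(0,1/2)$. Put $L=qG$, and split $[L]$ into the blocks $Q_b=\{(b-1)q+1,\dots,bq\}$ for $b\in[G]$.

A *draw* is a triple $(i,b,Z)$. Under the law $\mathbb P_0$, the pair $(i,b)$ is uniform on $[n]\times[G]$, and $Z$ contains each element of $Q_b$ independently with probability $\theta$. The draw *hits* the pairs $(i,j)$ with $j\in Z$. Each pair is hit with probability $\theta/(nG)$, and hits with different first entries are disjoint events.

For $v\in[L]^n$, let $\mathbb P_v$ be $\mathbb P_0$ conditioned on hitting none of the pairs $(i,v_i)$. The conditioning event has probability $1-\theta/G$ for every $v$. Put

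$$\lambda=\frac{\theta}{n(G-\theta)},$$

so that $n\lambda<1$. For $j\ne v_i$, the $\mathbb P_v$-probability of hitting $(i,j)$ is $(1-\theta)\lambda$ if $j$ and $v_i$ lie in the same block, and $\lambda$ otherwise. Hence

$$(1-\theta)\lambda\le\mathbb P_v[(i,j)\text{ is hit}]\le\lambda\qquad\text{for }j\ne v_i.\tag{9}$$

**Lemma A.1.** *Let $\eta\in(0,1)$, and let $K_1\ge0$ be an integer with $(1+\lambda)^{K_1}\le\eta^2L$. Choose $v$ uniformly from $[L]^n$. Let $\hat v$ be any estimate, possibly randomized, based on $K$ independent draws from $\mathbb P_v$. Let $M$ be the event that $\hat v_i\ne v_i$ for more than $(1-\eta)n$ indices.*

*(a) If $K\le K_1$, then $\Pr[M]\ge1-\eta$.*

*(b) If $K\ge K_1$, then $\Pr[M]\ge(1-\eta)\,2^{-n}(1-n\lambda)^{K-K_1}$.*

*Proof.* (a) Fix $i$ and the labels $v_{i'}$ for $i'\ne i$. Let $\mathbb Q$ be $\mathbb P_0$ conditioned on hitting none of the pairs $(i',v_{i'})$ with $i'\ne i$. This law does not depend on $v_i$, and

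$$\mathbb P_v\le\frac{1-(n-1)\theta/(nG)}{1-\theta/G}\,\mathbb Q=(1+\lambda)\,\mathbb Q.$$

Consequently,

$$\Pr[\hat v_i=v_i]\le\frac{(1+\lambda)^K}{L}\sum_{j\in[L]}\mathbb Q^K[\hat v_i=j]\le\eta^2.$$

By Markov's inequality, the probability that at least $\eta n$ labels are correct is at most $\eta$.

(b) Let $v_i'$ be the least $j$ such that $(i,j)$ is not hit by the first $K_1$ draws, and put $v_i'=1$ if there is none. Under $\mathbb P_v$ such a $j$ exists. By (a), with probability at least $1-\eta$, the vector $v'$ differs from $v$ in more than $(1-\eta)n$ entries. By (9), each later draw hits some pair $(i,v_i')$ with probability at most $n\lambda$.

Let $Y_i$ be the set of labels $j$ such that $(i,j)$ is hit by none of the $K$ draws. We have shown that, with probability at least $(1-\eta)(1-n\lambda)^{K-K_1}$, more than $(1-\eta)n$ of the sets $Y_i$ have two or more elements.

Given the draws, $v$ is uniform on $Y_1\times\dots\times Y_n$, because the normalizing constant of $\mathbb P_v$ does not depend on $v$. Any estimate therefore errs at all indices with $|Y_i|\ge2$ with conditional probability at least $2^{-n}$. ∎

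The next two constructions share the following structure. Put $g=\min\{P_\delta,n\}$ and $r=\lceil n/g\rceil$, and fix an injection $i\mapsto(o_i,t_i)$ from $[n]$ into $[g]\times[r]$.

- The disturbance $w_0$ shows only $o_i$, and $w_1$ shows the whole draw.
- The input $u_0$ is column $o_i$ of a matrix $\mathbf H$. Each column has $r$ components, which are scalar in A.2 and planar in A.3.
- Component $t_i$ of column $o_i$ is a free parameter $h_i$. All other entries equal $1$.
- The cell of a disturbance is determined by $(o_i,b)$, so there are $gG$ cells.

### A.2 Proof of part (i)

Write $\epsilon=\epsilon_\varphi$ and take

$$n=d,\qquad q=\Big\lfloor\frac{n_b}{2r}\Big\rfloor,\qquad G=\min\Big\{\Big\lfloor\frac{P_\delta}g\Big\rfloor,\Big\lfloor\frac\eta{2\epsilon}\Big\rfloor\Big\},\qquad\theta=\frac{\epsilon G}{(1-\eta)^2}\le\frac{2\eta}3.$$

If $P_\delta\ge d$, then $r=1$, $q\ge n_b/3$ and $G\ge\frac\eta4\min\{P_\delta/d,1/\epsilon\}$. If $P_\delta<d$, then $G=1$ and $r\le2d/P_\delta$, so $q\ge\lfloor R/4\rfloor\ge R/8$. In both cases $L\ge\eta R/12$, and hence $\eta^2L\ge4$.

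*The instance.* Let $N=1$, $x_0=(1,\dots,1)$, $x_1=u_0$, $\mathcal X=\mathcal U=[1,L]^r$ and $h_i\in[1,L]$. A draw $(i,b,Z)$ places one obstacle for each $t\in[r]$ and each of the $q$ positions $j\in Q_b$:

$$
\begin{cases}
\ j-\tfrac23\le[x]_t\le j+\tfrac23&\text{if }t=t_i\text{ and }j\in Z\quad\text{(wide)},\\[2pt]
\ j+\tfrac13\le[x]_t\le j+\tfrac23&\text{otherwise}\quad\text{(narrow)}.
\end{cases}
$$

These define $rq$ atomic propositions $p$, indexed by $t$ and by the rank of $j$ in its block. The specification is $\bigcirc\bigwedge_p\neg p$. It uses $2rq\le n_b$ inequalities, and there are $gG\le P_\delta$ cells.

*Regularity.* Under $\mathbb P_v$, take $h=v$. Within a cell, $x_1$ is a constant integer vector. If $[x_1]_t\ne j$, then $x_1$ lies on the same side of obstacle $(t,j)$ whether it is wide or narrow. If $[x_1]_t=j$, the obstacle is always narrow, because no pair $(i,v_i)$ is hit. Thus all truth values are constant on the cell, with margin $1/3$, and the specification holds. The robust counterpart is feasible.

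*Violation.* Given the output of a procedure, let $\hat v_i$ be an integer nearest to $h_i$. A draw that hits $(i,\hat v_i)$ causes a collision, and these events are disjoint for different $i$. On $M$, inequality (9) therefore gives

$$V_\varphi>(1-\eta)\,d\,(1-\theta)\lambda\ge(1-\eta)^2\,\theta/G=\epsilon.$$

A valid procedure must have $\Pr[M]\le\beta_\varphi$.

*Sample size.* Put $\bar\epsilon=\epsilon/(1-\eta)^4$. Since $1-4\eta/3\ge(1-\eta)^2$,

$$\frac{d\lambda}{1-d\lambda}=\frac\theta{G-2\theta}\le\frac{\theta/G}{1-4\eta/3}\le\bar\epsilon.$$

Hence $1+\lambda\le e^{\bar\epsilon/d}$ and $1-d\lambda\ge e^{-\bar\epsilon}$. Lemma A.1 thus applies with $K_1=\lfloor(d/\bar\epsilon)\ln(\eta^2L)\rfloor$.

Part (a) forces $K>K_1$, because $1-\eta>\beta_\varphi$. Part (b) then gives $\beta_\varphi\ge(1-\eta)2^{-d}e^{-\bar\epsilon(K-K_1)}$, and so

$$\bar\epsilon K\ge d\ln(\eta^2L)+\ln\frac1{\beta_\varphi}-d\ln2-\bar\epsilon+\ln(1-\eta).$$

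Finally, $\bar\epsilon-\ln(1-\eta)\le1/4\le d\ln2$ and $\eta^2L/4\ge\eta^3R/48$. This proves (i). ∎

### A.3 Proof of part (ii)

We may assume that $R>384$. Take

$$n=\Big\lfloor\frac d2\Big\rfloor,\qquad q=\Big\lfloor\frac{n_b}r\Big\rfloor-2,\qquad G=\min\Big\{\Big\lfloor\frac{P_\delta}g\Big\rfloor,\Big\lfloor\frac1{4\epsilon_\varphi}\Big\rfloor\Big\},\qquad L=qG.$$

If $P_\delta\ge n$, then $r=1$, $q\ge n_b/3$ and $G\ge\frac18\min\{P_\delta/d,1/\epsilon_\varphi\}$. Otherwise $G=1$, $r\le d/P_\delta$ and $q\ge R-3$. In both cases $L\ge R/24$.

Here we generate $(i,Z)$ by the model of A.1 with the *single* block $[L]$ and $\theta=2\epsilon_s$. Thus $i$ is uniform and $\lambda=\theta/(n(1-\theta))$. The index $b$ is drawn uniformly from $[G]$, independently of $(i,Z)$. It carries no information about $v$, so Lemma A.1 still applies. We keep the notation $Q_b=\{(b-1)q+1,\dots,bq\}$.

*The instance.* For $h=(h',h'')\in[1,L]\times[1,L^2]$ and $j\in[L]$, define the affine function

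$$f_j(h)=h''-2jh'+j^2.$$

On the parabola it satisfies $f_j(a,a^2)=(a-j)^2$.

Let $N=2$, $h_i\in[1,L]\times[1,L^2]$, $\mathcal U=([1,L]\times[1,L^2])^r$ and $\mathcal X=\mathcal U\times[\frac12,2L^2]^L$. All entries of $x_0$ and $u_1$ equal $1$, and $u_1$ has no effect. The dynamics are

$$x_1=(u_0,1,\dots,1),\qquad x_2=(u_0,\xi),\qquad[\xi]_j=\begin{cases}f_j(h_i)&\text{if }j\in Z,\\1&\text{otherwise.}\end{cases}$$

Since $h_i$ is component $t_i$ of $u_0$, the state $x_2$ is affine in $x_1$, with coefficients determined by $w_1$. The specification requires that, at time $1$, each of the $r$ planar components $h$ of the state satisfies

$$h'\le(b-1)q+\tfrac14\quad\vee\quad h'\ge bq+\tfrac34\quad\vee\quad\bigvee_{j\in Q_b}f_j(h)\le\tfrac14.$$

This uses $r(q+2)\le n_b$ inequalities.

*Regularity.* Take $h_i=(v_i,v_i^2)$. Every planar component is then an integer point of the parabola, so the specification holds. The truth values depend only on $(o_i,b)$, and each false inequality fails by at least $3/4$. Since $v_i\notin Z$, all entries of $\xi$ lie in $[1,L^2]$. The robust counterpart is feasible.

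*Violation.* Given the output of a procedure, let $\hat v_i$ minimize $f_j(h_i)$ over $j\in[L]$. Call $i$ *exceptional* if this minimum exceeds $1/4$.

For an exceptional $i$, choose $b$ with $(b-1)q+\frac12\le h_i'\le bq+\frac12$. Every draw with this pair $(i,b)$ violates the specification, and the pair has probability $1/(nG)$. So if $V_\varphi\le\epsilon_\varphi$, there are at most $nG\epsilon_\varphi\le n/4$ exceptional indices.

Take $\eta=1/4$, and suppose that $M$ occurs and $V_\varphi\le\epsilon_\varphi$. Then more than $n/2$ indices are not exceptional and have $\hat v_i\ne v_i$. For each of them, a draw that hits $(i,\hat v_i)$ gives $[\xi]_{\hat v_i}\le1/4$, which violates the state constraint. By (9),

$$V_s>\frac n2(1-\theta)\lambda=\frac\theta2=\epsilon_s.$$

A valid procedure therefore has $\Pr[M]\le\beta_\varphi+\beta_s\le1/2$.

*Sample size.* Lemma A.1(a) now forces $(1+\lambda)^K>L/16\ge R/384$. Since $n\ge d/3$ and $\theta\le1/8$, we have $\lambda\le7\epsilon_s/d$. This proves (ii). ∎

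### A.4 Proof of part (iii)

We adapt the argument of [10]. Write $\epsilon=\epsilon_\nu$ and $\beta=\beta_\nu$, and choose $v$ uniformly from $\{1,2\}^d$. The disturbance $w_0$ shows a uniform index $i\in[d]$, and $u_0=h_i\in\mathcal U=[1,2]$. Independently, with probability $8\epsilon$, the disturbance $w_1$ reveals $v_i$, and we require $|u_0-v_i|\le1/3$. Otherwise it reveals nothing and imposes no requirement.

For $\nu=\varphi$, take $x_0=1$, $x_1=u_0$, $\mathcal X=[1,2]$ and the specification $\bigcirc p$. The proposition $p$ is the interval $[v_i-\frac13,v_i+\frac13]$ for a revealing disturbance, and $[0,3]$ otherwise.

For $\nu=s$, take $x_0=(1,0)$, $x_1=(u_0,0)$, $x_2=(u_0,\xi)$, a fixed input $u_1=1$, and $\mathcal X=[1,2]\times[-\frac13,\frac13]$. Here $\xi=u_0-v_i$ for a revealing disturbance, and $\xi=0$ otherwise. The specification $\bigcirc(0\le[x]_1\le3)$ always holds.

Both instances have one cell and two inequalities, and $h=v$ shows that they are regular.

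Round each output $h_i$ to a nearest point of $\{1,2\}$, and let $\rho$ be the fraction of wrong labels. Then $V_\nu\ge8\epsilon\rho$, so validity requires $\Pr[\rho>1/8]\le\beta$. Since $\rho\le1$,

$$\Pr[\rho>1/8]\ge\frac{8\,\mathbb E\rho-1}7.\tag{10}$$

An unrevealed label is wrong with probability $1/2$, so $\mathbb E\rho\ge\frac12(1-8\epsilon K/d)$. If $K\le d/(32\epsilon)$, then (10) gives a failure probability of at least $2/7>\beta$. Hence $K>d/(32\epsilon)$.

Next, with probability $(1-8\epsilon)^K\ge e^{-12\epsilon K}$, no label is revealed. Conditionally on this event $\mathbb E\rho=1/2$, so the conditional form of (10) yields $\beta\ge\frac37e^{-12\epsilon K}$. For $\beta\le1/4$ this implies

$$K\ge\frac1{12\epsilon}\ln\frac3{7\beta}\ge\frac1{36\epsilon}\ln\frac1\beta.$$

Averaging the two lower bounds proves (iii). ∎
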